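# A short proof of second-order sufficiency for an elliptic boundary control problem with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rösch and Tröltzsch proved a second-order sufficiency theorem for a semilinear elliptic boundary control problem with a control bound and a mixed control-state constraint. It assumes first-order conditions with bounded multipliers, coercivity of the Lagrangian on the subspace defined by the strongly active constraints, and unique solvability of an auxiliary Robin problem. It yields quadratic growth in $L^2$ on an $L^\infty$-neighbourhood. We give a short proof, based on a pointwise inequality for the constraint slack and one orthogonal projection. The assumptions on the data are the same, and the assumption on the auxiliary problem is not needed.

**Keywords:** optimal control, semilinear elliptic equation, mixed constraints, strongly active sets, quadratic growth

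**AMS subject classification:** 49K20, 90C48

## 1. Introduction

This note concerns the problem of minimizing

$$F(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y,u)\,ds \tag{1.1}$$

over all pairs $(y,u)$ that solve

$$Ay+y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=b(x,y,u)\ \text{ on }\Gamma \tag{1.2}$$

and obey the pointwise constraints

$$u\ge 0,\qquad u+\gamma y\ge c\qquad\text{a.e. on }\Gamma. \tag{1.3}$$

Second-order conditions with strongly active sets go back to Dontchev, Hager, Poore and Yang [8]. Casas, Tröltzsch and Unger [5] established them for elliptic problems with control bounds. Rösch and Tröltzsch added mixed constraints, for parabolic equations in [14] and for (1.1)–(1.3) in [15]. Our aim is to reprove the main result of the latter paper, [15, Theorem 2.3].

Mixed constraints without a separate control bound are treated in [9, 11, 16]. Another route to sufficiency argues by contradiction under a Legendre-type condition; see [4]. We know of no proof of the theorem of [15], under its own hypotheses, other than the original one.

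The difficulty is that the multiplier of the mixed constraint controls the *slack* $u+\gamma y-c$, and not the variation of the control. In [15], an $L^1$-bound for the slack is converted into an $L^1$-bound for one component of the control. This takes two decompositions of the control, as well as $L^1$-, $L^2$- and $L^\infty$-estimates for an auxiliary Robin problem, obtained by interpolation, bootstrapping and duality. The unique solvability of that problem is an extra hypothesis, called (R).

We make no such conversion. The slack $\sigma$ on the strongly active sets satisfies $0\le\sigma\le C\varepsilon$ in an $\varepsilon$-neighbourhood, so

$$\int_\Gamma\sigma\,ds\ \ge\ \frac1{C\varepsilon}\int_\Gamma\sigma^2\,ds .$$

Thus the multiplier terms already contain a large quadratic penalty, and all further estimates take place in $L^2$. It remains to bound the distance to the critical subspace by the slack, which the Fredholm alternative does with or without (R). We never differentiate the control-to-state mapping, and we use no result proved in [15].

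The individual tools are not new.

- Trading an $L^1$-norm for a squared $L^2$-norm is the standard use of strongly active sets. In [15, Lemma 3.5] it is applied to components of the control.
- Recovering coercivity from a subspace by a penalty is the idea of the Finsler–Debreu lemma [7]; compare also Maurer and Zowe [10].
- Error bounds of Hoffman type are used in sufficiency proofs for ordinary differential equations, for example by Osmolovskii [13].
- Lemma 3.1 below is the truncation and contraction argument of Brezis and Kato [2]; see also [6].

Section 2 states the theorem, Section 3 constructs the projection, and Section 4 contains the proof. Section 5 recovers the extensions given in [15] and shows that dropping (R) is a real gain.

We write $\|\cdot\|_t$ for the norm of $L^t(\Gamma)$, $t'$ for the conjugate exponent, and $\chi_E$ for the characteristic function of $E$. Traces are not marked. The symbols $b'$ and $b''$ denote the gradient and Hessian of $b$ in $(y,u)$. The standing assumptions are those of [15].

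**(A1)** The functions $f,g,b$ are measurable in $x$ and of class $C^2$ in $(y,u)$.

**(A2)** The exponents $r,s\in[2,\infty]$ are such that, for each $\phi\in L^2(\Gamma)$, the solution of $Av+v=0$, $\partial_{n_A}v=\phi$ lies in $L^r(\Omega)$ and has its trace in $L^s(\Gamma)$. For each $M>0$ there are a constant $C_M$ and a continuous increasing function $\eta$ with $\eta(0)=0$ such that the following holds. Here all arguments $y,u,y_i,u_i$ lie in $[-M,M]$, and $d=|y_1-y_2|+|u_1-u_2|$.

1. We have $b(\cdot,0,0)\in L^{p_0}(\Gamma)$ for some $p_0>N-1$, and
$$b_y\le0,\qquad |b'|+|b''|\le C_M,\qquad |b''(x,y_1,u_1)-b''(x,y_2,u_2)|\le C_M\,\eta(d).$$
2. At $(y,u)=(0,0)$, the functions $f,f_y,g,g_y,g_u$ belong to $L^1(\Omega)$, $L^{r'}(\Omega)$, $L^1(\Gamma)$, $L^{s'}(\Gamma)$, $L^2(\Gamma)$, respectively.
3. Let $k$ be one of $f_{yy},g_{yy},g_{yu},g_{uu}$, and let $X_k$ be $L^{(r/2)'}(\Omega)$, $L^{(s/2)'}(\Gamma)$, $L^{2(s/2)'}(\Gamma)$, $L^\infty(\Gamma)$, respectively. Then $k(\cdot,0,0)\in X_k$ and, for some $\psi_k^M\in X_k$,
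$$|k(x,y_1,u_1)-k(x,y_2,u_2)|\le\psi_k^M(x)\,\eta(d).$$

**(A3)** $c,\gamma\in C(\Gamma)$ and $\gamma\ge0$.

**(A4)** $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$.

In the preprint of [15], the inequality for $g_{uu}$ in item 3 is printed with $g_{yu}$, and the weight for $g_{yu}$ carries the exponent $(s/2)'$. We read both as misprints. The form above is what Hölder's inequality requires for (3.3) and (3.4) below, and the proof of [15, Lemma 4.1] relies on the same continuity and remainder properties.

## 2. First- and second-order optimality conditions

Put $Y=H^1(\Omega)\cap C(\bar\Omega)$ and

$$a(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}D_jv\,D_iw+vw\Big)dx .$$

A pair $(y,u)\in Y\times L^\infty(\Gamma)$ is *admissible* if it satisfies (1.3) and $a(y,w)=\int_\Gamma b(x,y,u)\,w\,ds$ for all $w\in H^1(\Omega)$.

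Fix an admissible pair $(\bar y,\bar u)$, a function $\bar p\in Y$, and multipliers $\bar\mu_1,\bar\mu_2\in L^\infty(\Gamma)$. A bar over a derivative of $f$, $g$ or $b$ means evaluation at $(x,\bar y(x),\bar u(x))$. The Lagrangian is

$$L(y,u)=F(y,u)-a(y,\bar p)+\int_\Gamma b(x,y,u)\,\bar p\,ds-\int_\Gamma\big(\bar\mu_1u+\bar\mu_2(u+\gamma y-c)\big)ds .$$

The sign of $\bar p$ is chosen to agree with the adjoint equation and the Hessian in [15, (2.4), (2.11)]. The first-order conditions read

$$\begin{gathered}D_yL(\bar y,\bar u)=0,\qquad D_uL(\bar y,\bar u)=0,\\ \bar\mu_1,\bar\mu_2\ge0,\qquad \bar\mu_1\bar u=0,\qquad \bar\mu_2(\bar u+\gamma\bar y-c)=0\quad\text{a.e. on }\Gamma.\end{gathered}\tag{FON}$$

For $\xi=(z,h)\in Y\times L^\infty(\Gamma)$, the Hessian of $L$ at $(\bar y,\bar u)$ is

$$L''[\xi]^2=\int_\Omega\bar f_{yy}z^2dx+\int_\Gamma\Big((\bar g_{yy}+\bar p\bar b_{yy})z^2+2(\bar g_{yu}+\bar p\bar b_{yu})zh+(\bar g_{uu}+\bar p\bar b_{uu})h^2\Big)ds .$$

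**Definition 2.1.** Given $\delta_1,\delta_2>0$, the *strongly active sets* are

$$A_1=\{\bar\mu_1\ge\delta_1\},\qquad A_2=\{\bar\mu_2\ge\delta_2\}\setminus A_1 .$$

The *critical subspace* consists of the pairs $(z,h)\in Y\times L^\infty(\Gamma)$ with

$$Az+z=0\ \text{ in }\Omega,\qquad\partial_{n_A}z-\bar b_yz=\bar b_uh\ \text{ on }\Gamma,$$

$$h=0\ \text{ on }A_1,\qquad h+\gamma z=0\ \text{ on }A_2 .$$

**(SSC)** For some $\delta,\delta_1,\delta_2>0$, the inequality $L''[(z,h)]^2\ge\delta\|h\|_2^2$ holds on the critical subspace.

**Theorem 2.2.** *Assume (A1)–(A4), and let the admissible pair $(\bar y,\bar u)$ satisfy (FON) and (SSC) with $\bar p\in Y$ and $\bar\mu_1,\bar\mu_2\in L^\infty(\Gamma)$. Then for each $\delta_s\in(0,\delta/2)$ there is $\varepsilon>0$ such that*

$$F(y,u)-F(\bar y,\bar u)\ge\delta_s\|u-\bar u\|_2^2$$

*for all admissible pairs $(y,u)$ with $\|u-\bar u\|_\infty<\varepsilon$. In particular, $\bar u$ is locally optimal in $L^\infty(\Gamma)$.*

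In [15, Theorem 2.3] this conclusion is proved with $\delta_s=\delta/16$, under the additional hypothesis

**(R)** The problem $Av+v=0$ in $\Omega$, $\ \partial_{n_A}v+(-\bar b_y+\chi_{A_2}\gamma\bar b_u)v=0$ on $\Gamma$ has only the solution $v=0$.

## 3. Auxiliary results

We begin with standard estimates. Fix $q=N+1$. For $0\le\beta\in L^\infty(\Gamma)$ and $\phi\in L^2(\Gamma)$, let $T_\beta\phi\in H^1(\Omega)$ be the Lax–Milgram solution of

$$Av+v=0\ \text{ in }\Omega,\qquad\partial_{n_A}v+\beta v=\phi\ \text{ on }\Gamma .$$

Followed by the trace, $T_\beta$ is a compact operator in $L^2(\Gamma)$. Moreover,

$$\|T_\beta\phi\|_{L^r(\Omega)}+\|T_\beta\phi\|_s\le C\|\phi\|_2, \tag{3.1}$$

$$T_\beta\phi\in C(\bar\Omega)\quad\text{and}\quad\|T_\beta\phi\|_{C(\bar\Omega)}\le C\|\phi\|_q\qquad\text{if }\phi\in L^q(\Gamma). \tag{3.2}$$

Statement (3.2) is the classical regularity theorem on Lipschitz domains; see [1, 3] or [12, Theorem 3.14]. It does not require symmetric coefficients. For $\beta=0$, estimate (3.1) follows from the choice of $r,s$ and the closed graph theorem.

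Both estimates hold with $C$ independent of $\beta$, because $|T_\beta\phi|\le w:=T_0|\phi|$. Indeed, testing with $\min(w,0)$ gives $w\ge0$. For $v=T_\beta\phi$ and $e=(v-w)^+$ we then have $a(e,e)=\int_\Gamma(\phi-|\phi|-\beta v)e\,ds\le0$. Hence $v\le w$, and the same applies to $-v$.

We measure increments $\xi=(z,h)$ by

$$\|\xi\|=\|z\|_{L^r(\Omega)}+\|z\|_s+\|h\|_2 .$$

By (A2) and Hölder's inequality,

$$|L''[\xi_1,\xi_2]|\le C\|\xi_1\|\,\|\xi_2\|. \tag{3.3}$$

If (FON) holds, Taylor's formula in the integrands and the same Hölder estimate give

$$\Big|L(\bar y+z,\bar u+h)-L(\bar y,\bar u)-\tfrac12L''[\xi]^2\Big|\le C\,\eta\big(\|z\|_{C(\bar\Omega)}+\|h\|_\infty\big)\|\xi\|^2, \tag{3.4}$$

as long as $\|z\|_{C(\bar\Omega)}+\|h\|_\infty$ stays below a fixed bound.

Condition (SSC) concerns bounded directions only. The next lemma will ensure that our projection stays among them.

**Lemma 3.1.** *Let $E\subset\Gamma$ be measurable. Let $W$ be a compact operator in $L^2(E)$ that maps $L^q(E)$ continuously into $L^\infty(E)$. If $\lambda\in L^2(E)$ and $\lambda+W\lambda$ is bounded, then $\lambda$ is bounded.*

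*Proof.* Let $\chi_k$ denote multiplication by the characteristic function of $\{|\lambda|>k\}$. The measure of this set tends to zero as $k\to\infty$, so the norm of $W\chi_k$ in $L^\infty(E)$ tends to zero. Its norm in $L^2(E)$ equals that of $\chi_kW^*$. This also tends to zero, since $\chi_k\to0$ strongly and $W^*$ is compact.

Fix $k$ such that both norms are less than $1$. The function

$$\phi:=\lambda+W\chi_k\lambda=(\lambda+W\lambda)-W(1-\chi_k)\lambda$$

is bounded. The Neumann series $\sum_{n\ge0}(-W\chi_k)^n\phi$ converges to $\lambda$ in $L^2(E)$, and it converges in $L^\infty(E)$ as well. ∎

Put $T=T_{-\bar b_y}$ and $\Sigma=A_1\cup A_2$. We regard $L^2(\Sigma)$ as a subspace of $L^2(\Gamma)$, extending functions by zero. Define

$$Kh=\chi_{A_2}\gamma\,T(\bar b_uh),\qquad B:L^2(\Gamma)\to L^2(\Sigma),\quad Bh=\chi_\Sigma h+Kh .$$

The critical subspace consists exactly of the pairs $(T(\bar b_uh),h)$ with $h\in L^\infty(\Gamma)$ and $Bh=0$.

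**Lemma 3.2.** *There is a constant $C$ such that each $h\in L^\infty(\Gamma)$ admits an $h_0\in L^\infty(\Gamma)$ with*

$$Bh_0=0,\qquad\|h-h_0\|_2\le C\|Bh\|_2 .$$

*Proof.* We have $K^*\lambda=\bar b_u\,\tilde T(\chi_{A_2}\gamma\lambda)$, where $\tilde T$ is defined like $T$ with transposed coefficients $a_{ji}$. Thus $K$ and $K^*$ are compact in $L^2(\Gamma)$ and, by (3.2), continuous from $L^q(\Gamma)$ to $L^\infty(\Gamma)$. On $L^2(\Sigma)$,

$$B^*=I+K^*,\qquad BB^*=I+W,\qquad W=K+\chi_\Sigma K^*+KK^* .$$

The operator $W$ is self-adjoint and satisfies the hypotheses of Lemma 3.1.

By the Fredholm alternative, $BB^*$ is boundedly invertible on the orthogonal complement of its kernel. This complement contains $Bh$, because $\ker BB^*=\ker B^*$. Hence there is $\lambda\in L^2(\Sigma)$ with

$$BB^*\lambda=Bh,\qquad\|\lambda\|_2\le C\|Bh\|_2 .$$

Since $Bh$ is bounded, so is $\lambda$ by Lemma 3.1. Take $h_0=h-B^*\lambda$, which is the orthogonal projection of $h$ onto $\ker B$. ∎

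## 4. Second-order sufficiency

*Proof of Theorem 2.2.* Let $(y,u)$ be admissible, and put

$$\xi=(z,h)=(y-\bar y,\ u-\bar u),\qquad\text{where }\|h\|_\infty<\varepsilon\le1 .$$

The constants $C$ and $\kappa>0$ below do not depend on $(y,u)$ or $\varepsilon$.

**(i) The state.** Subtracting the two state equations gives $z=T_\beta\phi$ with

$$\beta=-\int_0^1b_y(\cdot,\bar y+tz,u)\,dt\ge0,\qquad\phi=b(\cdot,\bar y,u)-b(\cdot,\bar y,\bar u).$$

As $|\phi|\le C|h|$, estimates (3.1) and (3.2) yield

$$\|z\|_{C(\bar\Omega)}\le C\varepsilon,\qquad\|\xi\|\le C\|h\|_2 . \tag{4.1}$$

The function $\rho=b(\cdot,y,u)-b(\cdot,\bar y,\bar u)-\bar b_yz-\bar b_uh$ therefore satisfies $|\rho|\le C(z^2+h^2)$, and

$$z=T(\bar b_uh+\rho),\qquad\|\rho\|_2\le C\varepsilon\|h\|_2 . \tag{4.2}$$

**(ii) The slack.** Define

$$\sigma=\chi_{A_1}u+\chi_{A_2}(u+\gamma y-c)\ge0 .$$

By complementarity and (4.2),

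$$\sigma=\chi_\Sigma h+\chi_{A_2}\gamma z=Bh+\chi_{A_2}\gamma\,T\rho . \tag{4.3}$$

In particular, (4.1) gives $\sigma\le C\varepsilon$ and $\|\sigma\|_2\le C\|h\|_2$. Both constraints and both multipliers are nonnegative, so

$$\int_\Gamma\big(\bar\mu_1u+\bar\mu_2(u+\gamma y-c)\big)ds\ \ge\ \min(\delta_1,\delta_2)\int_\Gamma\sigma\,ds\ \ge\ \frac\kappa\varepsilon\|\sigma\|_2^2 . \tag{4.4}$$

**(iii) The Hessian.** Take $h_0$ from Lemma 3.2. The pair $\xi_0=(T(\bar b_uh_0),h_0)$ is critical, and $\xi-\xi_0=\big(T(\bar b_u(h-h_0)+\rho),\,h-h_0\big)$. By (3.1), (4.2) and (4.3),

$$\|\xi-\xi_0\|\le C\big(\|Bh\|_2+\|\rho\|_2\big)\le C\big(\|\sigma\|_2+\varepsilon\|h\|_2\big).$$

Consequently $\|\xi+\xi_0\|\le2\|\xi\|+\|\xi-\xi_0\|\le C\|h\|_2$.

The quadratic form $Q(\xi)=L''[\xi]^2-\delta\|h\|_2^2$ is bounded by (3.3), and $Q(\xi_0)\ge0$ by (SSC). Hence

$$Q(\xi)\ \ge\ Q(\xi)-Q(\xi_0)\ \ge\ -C\|\xi-\xi_0\|\,\|\xi+\xi_0\|\ \ge\ -C\|\sigma\|_2\|h\|_2-C\varepsilon\|h\|_2^2 . \tag{4.5}$$

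**(iv) Conclusion.** By the state equations and complementarity, $F(y,u)-F(\bar y,\bar u)$ equals $L(y,u)-L(\bar y,\bar u)$ plus the left-hand side of (4.4). Combining (3.4), (4.1), (4.4) and (4.5), we obtain

$$F(y,u)-F(\bar y,\bar u)\ \ge\ \Big(\frac\delta2-C\varepsilon-C\eta(C\varepsilon)\Big)\|h\|_2^2+\frac\kappa\varepsilon\|\sigma\|_2^2-C\|\sigma\|_2\|h\|_2 .$$

The last two terms add up to at least $-\frac{C^2\varepsilon}{4\kappa}\|h\|_2^2$. The right-hand side is therefore at least $\delta_s\|h\|_2^2$ once $\varepsilon$ is small. ∎

## 5. Generalizations

Nothing in this section is needed for Theorem 2.2.

**Two-sided bounds.** Replace $u\ge0$ by $u_a\le u\le u_b$. Assume the corresponding first-order conditions, with a further bounded multiplier $\bar\mu_3$ for the upper bound. Put $A_3=\{\bar\mu_3\ge\delta_3\}$ with $\delta_3>0$, remove this set from $A_2$, and require $h=0$ on $A_3$ in the critical subspace.

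Set $\Sigma=A_1\cup A_2\cup A_3$ and define $\sigma$ by (4.3). At each point of $\Sigma$, the number $|\sigma|$ is the slack of a constraint whose multiplier is at least $\min_i\delta_i$. So (4.4) holds with $|\sigma|$ in place of $\sigma$, and the rest of the proof is unchanged. This gives [15, Theorem 5.3] without (R).

**Weakly active control bounds.** For this extension we do assume (R). Then it suffices to require (SSC) for those critical pairs with $h\ge0$ on $\{\bar u=0\}\setminus\Sigma$, which recovers [15, Corollary 5.1].

Indeed, if $w+Kw=0$, then $v=T(\bar b_uw)$ solves the problem in (R), so $v=0$ and $w=0$. Hence $I+K$ is invertible in $L^2(\Gamma)$. For bounded $h$, the function $w=(I+K)^{-1}Bh$ is bounded by Lemma 3.1. It vanishes outside $\Sigma$, so $Bw=Bh$. Thus $h_0=h-w$ has the properties stated in Lemma 3.2 and agrees with $h$ outside $\Sigma$. For $h=u-\bar u$ it has the required sign, and step (iii) applies.

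**An example in which (R) fails.** Let $\Omega$ be the unit disc and $A=-\Delta$. Let $v_0$ solve $-\Delta v_0+v_0=0$ with $v_0=1$ on $\Gamma$. By radial symmetry, $\nu=\partial_nv_0$ is constant. Choose

$$b=-\nu u,\qquad\gamma=1,\qquad c=0,\qquad f=0,\qquad g=(u+y)-(u+y)^2+\tfrac12(u-1)^2 .$$

Then (FON) holds with $\bar u=1$, $\bar y=-v_0$, $\bar p=0$, $\bar\mu_1=0$ and $\bar\mu_2=1$, and

$$L''[(z,h)]^2=\|h\|_2^2-2\|h+z\|_2^2 .$$

For $\delta_2\le1$ we have $A_2=\Gamma$, and (SSC) holds with $\delta=1$. Theorem 2.2 applies, although $v_0$ violates (R). For $\delta_2>1$ the set $A_2$ is empty, and (SSC) fails along $h=\cos n\theta$ as $n\to\infty$, since $T$ is compact. So with these multipliers no choice of thresholds makes [15, Theorem 2.3] applicable.

Finally, the pairs $(y,u)=(-tv_0,t)$ with $t>0$ are admissible and give $F(y,u)-F(\bar y,\bar u)=\frac12\|u-\bar u\|_2^2$. Hence the bound $\delta/2$ in Theorem 2.2 cannot be increased.
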